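# Fast quantum algorithm for elliptic equations: a short proof with access to the coefficients and a lower bound without it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagherimehrab et al. state that the wavelet-preconditioned solution state of a symmetric, bounded and coercive partial differential equation (PDE), on a periodic grid of $2^{nd}$ points, can be generated to error $\varepsilon$ with $O(1)$ preparations of the right-hand side, $O(\log(1/\varepsilon))$ queries to a block-encoding of the finite-difference matrix, and $O(dn^2)$ gates. We show that this is false when the matrix is known only through that block-encoding: $\Omega(4^n)$ queries can be necessary. We then give a short proof of a corrected theorem for the Shannon wavelet. If the discretization is coercive and an oracle with $a$ ancillas block-encodes the *coefficients*, both query bounds hold in fixed dimension and order, with $O(dn^2+a)$ gates per query. If the coefficients are also continuous and known in advance, all three original bounds hold at each fixed $\varepsilon$. For second-order equations, the results extend to Daubechies wavelets and Symlets of index at least three, with a gate overhead polynomial in $1/\varepsilon$.

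---

Placing an elliptic PDE on a grid produces a large linear system. Quantum linear-system algorithms (QLSAs) cope well with its size, but their cost grows at least linearly with the condition number [1,2]. For a second-order equation with $2^n$ points per axis, that number is of order $4^n$.

Bagherimehrab et al. [3] proposed to remove this cost with a diagonal wavelet preconditioner. Their Theorem 1 takes a procedure $\mathcal P_b$ preparing the right-hand side and a block-encoding $U_A$ of the finite-difference matrix $A$, scaled so that $\|A\|\le1$. It asserts that a certain solution state can be generated with $O(1)$ uses of $\mathcal P_b$, $O(\log(1/\varepsilon))$ uses of $U_A$ and $O(dn^2)$ gates, on average.

The obstacle is normalization. Their proof infers that a preconditioned matrix with norm at most one and condition number $\kappa_p$ has its spectrum in $[1/\kappa_p,1]$. For the operator $1-\Delta$, however, that matrix has an eigenvalue of size $O(4^{-n})$. Multiplying separate block-encodings is known not to improve the effective condition number [4–7], and Suresh [8] observes that this applies to Ref. [3]. These results limit one way of building the circuit. The lower bound for general positive-definite systems [9] does not address this class of PDEs or this state.

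In this paper, we show that no circuit achieves the stated bounds from $U_A$ alone (Theorem 2). **We therefore do not prove the theorem of Ref. [3] as stated: as a claim about oracles, it is false.** We prove its query bounds for coercive discretizations when the oracle encodes the coefficients (Theorem 1). For a known operator with continuous coefficients, we recover all three bounds at fixed $\varepsilon$ (Corollary 1).

Our approach applies the preconditioner to the discrete gradient before anything is block-encoded. Deiml and Peterseim [4] introduced this step for quantum finite elements. The closest work is Ref. [8], which carries it out in Fourier space for the periodic two-phase Poisson problem. It uses a different preconditioner and reaches constant normalization by fixed-point evaluation of trigonometric functions, reciprocals and square roots. For the wavelet preconditioner, Ref. [10] reaches logarithmic normalization for the linearized Poisson–Boltzmann equation. Shannon wavelets were combined with this preconditioner in Ref. [11], and quantum Fourier preconditioning appears in Ref. [12].

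Our simplification is that, in the Shannon basis, the preconditioner's factor $2^{-s}$ turns the symbol of a finite difference into an average of $2^s$ terms of a geometric series. Hadamard gates and a comparison, used as in Refs. [13,14], encode this average exactly and with constant normalization. The proof of Theorem 1 needs no wavelet norm-equivalence theorem, wavelet transform circuit, function evaluation or amplitude amplification. Beyond elementary circuits and the quantum Fourier transform (QFT), it uses only the inversion of a well-conditioned matrix.

*Notation.*—Norms are 2-norms, $[\,\cdot\,]$ is the indicator of a statement, and gates are arbitrary one- and two-qubit gates. An oracle may be inverted or controlled.

A circuit *encodes* $X$ if starting and ending its ancillas in zero applies exactly $X$. With $a$ ancillas, this is a $(1,a,0)$-block-encoding. For a tall matrix $X$, an extra output register starts in zero and is not projected. Circuits run in sequence on separate ancillas encode the product, and the inverse circuit encodes $X^\dagger$. For nonzero vectors we use

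$$
\left\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\right\|\le\frac{2\|x-y\|}{\|x\|}. \tag{1}
$$

*Outline.*—After defining the equations and the target state, we build the algorithm and count its cost. This gives a complete proof of Theorem 1. We then treat known coefficients, other wavelets and the lower bound. The appendices prove the supplementary results.

*Fast-solvable PDEs.*—Let $\partial_0$ be the identity, and write $\partial_\mu=\partial_{\mu_1}\cdots\partial_{\mu_m}$ for $\mu\in\{0,\dots,d\}^m$. A periodic PDE of order $2m\ge2$ on $[0,1]^d$, in divergence form, has the bilinear form

$$
B(u,v)=\int\sum_{\mu,\nu}K_{\mu\nu}(x)\,\partial_\mu u\,\partial_\nu v\,dx .
$$

Reference [3] requires $B$ to be (I) symmetric, (II) bounded and (III) coercive. We read (II) and (III) in the Sobolev norm $(\sum_\mu\|\partial_\mu u\|^2)^{1/2}$, since (II) in the $L^2$ norm would exclude the Laplacian.

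Put $L=2^n$, and let $S_j$ shift a periodic grid function by one point along axis $j$. Define $D_0=1$, $D_j=L(S_j-1)$ and $D_\mu=D_{\mu_1}\cdots D_{\mu_m}$. The finite-difference matrix is

$$
A=G^\dagger KG,\qquad G=\sum_\mu|\mu\rangle\otimes D_\mu, \tag{2}
$$

where $K$ applies the matrix $K(x)$ at each grid point. After rescaling the equation by a constant, we assume the discrete forms of (II) and (III):

$$
\|K\|\le1,\qquad |\langle v,Av\rangle|\ge c\,\|Gv\|^2\quad\text{for all }v, \tag{3}
$$

with $0<c\le1$. Symmetry is not needed.

The second inequality is immediate if $K(x)\ge c$ everywhere. For second-order equations with continuous real coefficients, it follows from (I)–(III) on all sufficiently fine grids (Appendix A).

Theorem 1 allows any matrix $K$, so Eq. (2) does not restrict the difference scheme. Indeed, any $A$ with $|\langle v,Aw\rangle|\le\|Gv\|\|Gw\|$ has this form with $K=(G^+)^\dagger AG^+$ and $\|K\|\le1$, where $G^+$ is the pseudoinverse. The additional assumption is access to a circuit $U_K$ encoding $K$.

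*QLSAs.*—We use the following result [2, Theorem 41]. Suppose a circuit with $a$ ancillas encodes a square matrix $X$ with $\|X^{-1}\|\le\kappa$, where $\kappa\ge2$. For $0<\delta\le1/\kappa$, there is a circuit QMI that encodes a matrix within $\delta$ of $X^{-1}/(2\kappa)$. It uses the given circuit $O(\kappa\log(1/\delta))$ times, with $O(a+1)$ further gates per use.

*The solution state.*—Each vector of an orthonormal wavelet basis has a level $s\in\{0,\dots,n-1\}$. In one dimension, level zero has two vectors and level $s\ge1$ has $2^s$. The level of a tensor product is the largest level of its factors.

Let $Q$ multiply each vector of level $s$ by $2^{-s}$. Define

$$
T=Q^mAQ^m,\qquad V_\pm=e^{\pm\mathrm i\arccos Q^m},\qquad
|\psi\rangle\propto\sum_{\sigma,\tau\in\{+,-\}}|\sigma\tau\rangle\,V_\sigma T^{-1}V_\tau|b\rangle, \tag{4}
$$

where the signs label computational basis states. Since $V_++V_-=2Q^m$, the four branches sum to $4A^{-1}|b\rangle$.

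In the notation of Ref. [3], $Q=W^\dagger PW$. For $m=1$, Eq. (4) is therefore exactly their solution state, which does not depend on the scaling of $A$. For higher orders the preconditioner must change, and we use $Q^m$ (Appendix B).

Their theorem leaves the wavelet unspecified. We take the discrete Shannon wavelet [15], whose levels are frequency bands. Index the plane waves $e^{2\pi\mathrm i k\cdot x}$ by integer vectors $k\in[-L/2,L/2)^d$. Then $Q$ multiplies plane wave $k$ by $2^{-s}$, where

$$
s=s(k)=\min\{r\ge0:\ k\in[-2^r,2^r)^d\}.
$$

This is the only property of the wavelet that we use.

*The algorithm.*—Write $T=Y^\dagger KY$ with $Y=GQ^m$. We need a lower bound on $Y$ and a circuit for it. Both come from the fact that $D_j$ multiplies plane wave $k$ by $L(\omega^{k_j}-1)$, where $\omega=e^{2\pi\mathrm i/L}$ and $j\ge1$.

The eigenvalue of $Y^\dagger Y$ on that plane wave is

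$$
\Big(4^{-s}\Big(1+\sum_{j=1}^d4L^2\sin^2\frac{\pi k_j}{L}\Big)\Big)^m\ge1. \tag{5}
$$

The inequality is clear for $s=0$. For $s\ge1$, some $|k_j|\ge2^{s-1}$, and $2L|\sin(\pi k_j/L)|\ge4|k_j|\ge2^s$.

For the circuit, let $\lambda=2L\sin(\pi/L)\le2\pi$, and let $\eta=\pm1$ be the sign of $k_j$, with $\eta=1$ at zero. We have

$$
\omega^{k_j}-1=(\omega^\eta-1)\sum_{0\le t<|k_j|}\omega^{\eta t},\qquad |k_j|\le2^s .
$$

Hence the eigenvalues of $D_0Q$ and $D_jQ/\lambda$ are, respectively,

$$
\frac1{2^s}\sum_{t=0}^{2^s-1}[t<1]
\qquad\text{and}\qquad
\frac1{2^s}\sum_{t=0}^{2^s-1}[t<|k_j|]\;\mathrm i\eta\,e^{\mathrm i\pi\eta(2t+1)/L}. \tag{6}
$$

Each is an average of terms that are zero or a phase. With $\gamma=\sqrt{1+d\lambda^2}$, we implement these averages in four steps.

1. Fourier transform each axis, so that the registers hold $k$ in two's complement. Compute the bits $[r<s]$ for $0\le r\le n-2$. Such a bit is one exactly when some $k_j$ has a bit in position $r$ or higher that differs from its sign bit, so running ORs suffice.
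2. Prepare an output register in $\gamma^{-1}(|0\rangle+\lambda\sum_{j=1}^d|j\rangle)$. Apply a Hadamard gate to qubit $r$ of a fresh register $t$, controlled on $[r<s]$. This creates the uniform superposition over $0\le t<2^s$.
3. Controlled on $j$, flip a flag if the relevant inequality in Eq. (6) fails. For $j\ge1$, also apply the phase in Eq. (6). Given the sign bit, this phase factors over the bits of $t$.
4. Undo the controlled Hadamard gates and step 1.

Projecting $t$ and the flag onto zero takes the averages in Eq. (6). The circuit thus encodes $\gamma^{-1}\sum_{j=0}^d|j\rangle\otimes D_jQ$. The QFTs cost $O(dn^2)$ gates and the rest costs $O(dn)$.

Because $Q$ commutes with every $D_j$, running the circuit $m$ times with fresh output registers and ancillas encodes $Y/\gamma^m$. Together with Eq. (5), this proves the following lemma.

**Lemma 1.** *In the Shannon basis, $\|Yv\|\ge\|v\|$ for all $v$, and a circuit of $O(mdn^2)$ gates encodes $Y/\gamma^m$, where $\gamma^2\le1+4\pi^2d$.*

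The controlled $V_\pm$ also cost $O(dn^2)$ gates. With $\theta_s=\arccos2^{-ms}$, perform step 1, apply the phase $e^{\pm\mathrm i(\theta_{r+1}-\theta_r)}$ for each $r$ with $[r<s]=1$, and undo step 1.

*Complexity.*—By Lemma 1, one use of $U_K$ encodes $X=T/\gamma^{2m}$. In particular $\|X\|\le1$. By Eq. (3),

$$
\|v\|\,\|Tv\|\ge|\langle Q^mv,AQ^mv\rangle|\ge c\|Yv\|^2\ge c\|v\|^2 .
$$

Hence $\|X^{-1}\|\le\kappa:=(1+4\pi^2d)^m/c$.

Prepare $|b\rangle$ and a uniform superposition of $|\sigma\tau\rangle$. Apply the controlled $V_\tau$, then QMI with $\delta=\varepsilon/(4\kappa)$, then the controlled $V_\sigma$. Measure the ancillas, and start again unless all are zero.

The unnormalized accepted vector is within $\delta$ of

$$
z=\frac1{4\kappa}\sum_{\sigma,\tau}|\sigma\tau\rangle\,V_\sigma X^{-1}V_\tau|b\rangle .
$$

This vector is a positive multiple of $|\psi\rangle$, and $\|z\|\ge1/(2\kappa)$ because $\|X\|\le1$. By Eq. (1), the accepted state is within $4\kappa\delta=\varepsilon$ of $|\psi\rangle$. The acceptance probability is at least $(\|z\|-\delta)^2\ge1/(16\kappa^2)$. We have proved the main result.

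**Theorem 1.** *Let $A=G^\dagger KG$ discretize a PDE of order $2m$ on the periodic grid of $2^{nd}$ points, and suppose Eq. (3) holds. Put $\kappa=(1+4\pi^2d)^m/c$. Given $0<\varepsilon\le1/2$, a $(1,a,0)$-block-encoding $U_K$ of $K$ and a procedure $\mathcal P_b$ preparing $|b\rangle$, the solution state (4) in the Shannon basis can be generated to error $\varepsilon$ in at most $16\kappa^2$ attempts on average. Each attempt uses $\mathcal P_b$ once and $U_K$ $O(\kappa\log(\kappa/\varepsilon))$ times, with $O(mdn^2+a)$ gates per use of $U_K$.*

*For fixed $c$, $d$ and $m$, this is $O(1)$ uses of $\mathcal P_b$ and $O(\log(1/\varepsilon))$ uses of $U_K$ on average.*

*Known coefficients.*—One can also read the theorem of Ref. [3] as concerning one fixed PDE, on which the circuit may depend. In that case we can build the oracle ourselves.

Let $K(x)$ be continuous, and put $\delta=\varepsilon/(8\kappa^2)$. Freeze $K$ on sufficiently small dyadic cubes to obtain $K'$ with $\|K'\|\le1$ and $\|K-K'\|\le\delta$. The number of position bits on which $K'$ depends is bounded independently of $n$. So is the size of a circuit encoding $K'$.

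The matrix $G^\dagger K'G$ satisfies Eq. (3) with constant $c/2$. Its rescaled preconditioned matrix $X'$ obeys $\|X-X'\|\le\delta$, so

$$
\|X^{-1}-X'^{-1}\|=\|X^{-1}(X'-X)X'^{-1}\|\le2\kappa^2\delta. \tag{7}
$$

By Eq. (1), the solution state moves by at most $4\kappa^2\delta=\varepsilon/2$. Applying Theorem 1 to $K'$ with error $\varepsilon/2$ gives the following.

**Corollary 1.** *Fix a PDE with known continuous coefficients. On all grids where Eq. (3) holds with a fixed $c$, its solution state in the Shannon basis can be generated to error $\varepsilon$ with $O(1)$ uses of $\mathcal P_b$, no use of $U_A$, and $O(dn^2)$ gates, on average. The constants depend on the operator, and the constant in the gate count also depends on $\varepsilon$.*

*Other wavelets.*—For a sufficiently regular wavelet, the preconditioner differs from the Shannon one by a well-conditioned factor. Appendix C encodes this factor and proves the following.

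**Corollary 2.** *For $m=1$ and fixed $c$ and $d$, the query bounds $O(1)$ and $O(\log(1/\varepsilon))$ of Theorem 1 also hold for Daubechies wavelets and Symlets of any fixed index $r\ge3$. The gate cost per use of $U_K$ is $O(dn^2\,\mathrm{poly}(1/\varepsilon)+a)$. For $m=1$, Corollary 1 holds for these wavelets as well.*

*Access to the matrix alone.*—The operators $1-\Delta$ and $2-\Delta$ both satisfy (I)–(III). Scaled to norm at most one, their matrices differ by $O(4^{-n})$, yet their solution states can be a constant distance apart. Appendix B turns this into a lower bound.

**Theorem 2.** *Fix any orthonormal wavelet basis that contains the constant vector at level zero. For $q\in\{1,2\}$, let $A_q=q+\sum_{j\ge1}D_j^\dagger D_j$. There are a right-hand side $b$ and $(1,1,0)$-block-encodings $U_q$ of $A_q/(8d4^n)$ with the following property. Suppose an algorithm knows $b$, receives $U_q$ with $q$ unknown, and generates the solution state within trace distance $1/20$. Then, for at least one $q$, it uses $U_q$ at least $d4^n/100$ times on average.*

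*Conclusion and discussion.*—With access to the coefficients of a coercive discretization, the query bounds of Ref. [3] follow from the inequality (5), the geometric sum (6) and standard matrix inversion. With only an arbitrary block-encoding of the assembled matrix, they fail.

Theorem 1 departs from the original statement in the following ways.

- The oracle is different. Theorem 2 shows that some such change is necessary.
- Gates are counted per query, so the total has a factor $\log(1/\varepsilon)$. The circuit of Ref. [3] has this factor too, since it applies two wavelet transforms per query.
- The constants depend on $d$, and the preconditioner depends on the order. Both dependences are necessary (Appendix B).
- Discrete coercivity is a hypothesis. We derive it from (I)–(III) only for second-order equations with continuous coefficients.
- The wavelet is specified. Our upper bounds do not cover the Coiflets or biorthogonal wavelets used in the numerical tests of Ref. [3].

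## Appendix A: Coercivity on the grid

Let $m=1$, and let $K(x)$ be real, continuous and periodic. By (I), we may take $K(x)$ symmetric. Suppose (III) holds with constant $c_0$. We show by a standard compactness argument that Eq. (3) holds with $c=c_0/2$ for all large $n$. Since $A$ is real and symmetric, it suffices to consider real vectors.

First test (III) on $\varphi(x)\cos(t\,\xi\cdot x)/t$, with $\varphi$ smooth and supported in a small ball, and let $t\to\infty$. This shows that the principal block $(K_{jl}(x))_{j,l\ge1}$ is at least $c_0$ at every point.

Suppose that infinitely many grids carry a function $v_n$ with $\|Gv_n\|=1$ and $\langle v_n,Av_n\rangle<c_0/2$. Here we regard grid functions as step functions, with the $L^2$ inner product. The bound on differences gives $\|v_n(\cdot+y)-v_n\|=O(|y|+2^{-n})$. By the Kolmogorov–Riesz compactness criterion, a subsequence converges in $L^2$ to some $u$.

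Along a further subsequence, $Gv_n$ converges weakly. Summation by parts identifies its limit as $g=(u,\nabla u)$.

Write $Gv_n=g+z_n$. Then $z_n\to0$ weakly, and its zeroth component tends to zero in norm. The sampled coefficients converge uniformly to $K$. The cross terms therefore vanish in the limit, and

$$
\langle v_n,Av_n\rangle=B(u,u)+\int z_n^{\mathsf T}Kz_n\,dx+o(1)\ge c_0\big(\|g\|^2+\|z_n\|^2\big)+o(1)=c_0+o(1).
$$

This is a contradiction. ∎

## Appendix B: Lower bounds

*Proof of Theorem 2.* We construct two close oracles whose solution states are far apart.

**The oracles.** Let $\alpha=8dL^2$. The spectrum of $A_q/\alpha$ lies in $[0,9/16]$, where $\arccos$ is 2-Lipschitz. Define

$$
\Theta_q=\arccos(A_q/\alpha),\qquad
U_q=\begin{pmatrix}\cos\Theta_q&-\sin\Theta_q\\ \sin\Theta_q&\cos\Theta_q\end{pmatrix}.
$$

Then $U_q$ encodes $A_q/\alpha$. Since $A_2=A_1+1$, the two matrices share an eigenbasis, and $\|U_1-U_2\|\le2/\alpha$.

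**The states.** Let $e$ be the constant unit vector, and let $T_q=QA_qQ$. We have $Qe=V_\pm e=e$ and $T_qe=qe$, and all these operators preserve $e^\perp$.

On $e^\perp$ we have $A_1\ge1+4L^2\sin^2(\pi/L)\ge17$. Hence $0<T_2\le\frac{18}{17}T_1$ there. Comparing eigenvalues by the min–max principle gives

$$
\operatorname{Tr}_{e^\perp}T_2^{-2}\ge(17/18)^2\operatorname{Tr}_{e^\perp}T_1^{-2}.
$$

Evaluate both traces in the wavelet basis. For some basis vector $w\perp e$, the numbers $y_q=\|T_q^{-1}w\|$ must satisfy $y_2\ge\frac{17}{18}y_1$.

Take $b=y_1e+w$, which is real if the basis is real. The vector $w$ is an eigenvector of $V_\pm$. Each branch $V_\sigma T_q^{-1}V_\tau b$ is therefore $(y_1/q)e$ plus a vector of norm $y_q$ in $e^\perp$. The probability of finding the system register of the solution state in $e$ is

$$
p_q=\frac{y_1^2}{y_1^2+q^2y_q^2}.
$$

Thus $p_1=1/2$ and $p_2<1/4$, so the two states are at trace distance more than $1/4$.

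**The query count.** Suppose the algorithm makes at most $M$ queries on average for each $q$. Stop it before it exceeds $20M$ queries. By Markov's inequality, each output changes by at most $1/20$ in trace distance. The two truncated outputs are then at distance at least $1/4-4/20=1/20$.

Now replace $U_1$ by $U_2$ one query at a time, as in the hybrid argument of Ref. [16]. This bounds the same distance by $20M\cdot2/\alpha$. Hence $M\ge\alpha/800=d4^n/100$. ∎

A similar argument bounds the uses of $\mathcal P_b$; compare Ref. [17]. Let $w_1,w_2$ be orthonormal eigenvectors of both $Q$ and the preconditioned matrix, with eigenvalues $0<t_1\le t_2$ for the latter. The right-hand sides $t_2w_2\pm t_1w_1$ have orthogonal solution states, and they can be prepared by unitaries at distance $O(t_1/t_2)$. So $\Omega(t_2/t_1)$ uses of $\mathcal P_b$ are necessary.

For constant coefficients in the Shannon basis, plane waves are such eigenvectors. This has two consequences.

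- For $1-\Delta$, the frequencies $0$ and $(-1,\dots,-1)$ give $t_2/t_1>16d$. The constants in Theorem 1 must therefore depend on $d$.
- For $(1-\Delta)^m$ preconditioned by $Q$ instead of $Q^m$, levels $0$ and $n-1$ give $t_2/t_1=\Omega(4^{|m-1|n})$. The unmodified preconditioner therefore fails for $m\ne1$.

The case $m=0$ is the identity operator, for which the argument works in every orthonormal wavelet basis. It refutes the original statement when (II) and (III) are read in the $L^2$ norm.

## Appendix C: Daubechies wavelets and Symlets

Here we prove Corollary 2, with constants depending on $c$, $d$ and $r$. Let $E_i$ and $\Pi_j$ be the level projectors of the Shannon basis and the chosen basis, respectively. We first show that

$$
\|E_i\Pi_j\|=O(2^{-\beta|i-j|})\quad\text{for some }\beta>1. \tag{C1}
$$

### 1. Overlap between levels

The estimates below are discrete versions of the classical regularity and approximation estimates for wavelets [18]. Both families have a low-pass filter $h$ satisfying [18, Chapters 6 and 8]

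$$
|h(\theta)|^2=(1-y)^rF(y),\qquad y=\sin^2\frac\theta2,\qquad F(y)=\sum_{l=0}^{r-1}\binom{r-1+l}{l}y^l,
$$

and $|h(\theta)|^2+|h(\theta+\pi)|^2=1$.

Take $d=1$. One low-pass synthesis step sends a frequency modulo $2^{t-1}$ to its two lifts $k$ modulo $2^t$, with amplitudes $h(2\pi k/2^t)$. For $J\ge1$, the span of the levels below $J$ thus has an orthonormal basis $\phi_\rho$, indexed by residues modulo $2^J$, with

$$
|\langle k|\phi_\rho\rangle|^2=[k\equiv\rho \bmod 2^J]\prod_{t=J+1}^n|h(2\pi k/2^t)|^2. \tag{C2}
$$

View Eq. (C2) as a distribution that draws the bits of $k$ from low to high. Put $y_t=\sin^2(\pi k/2^t)$. Given $k$ modulo $2^{t-1}$, the two possible values of $y_t$ are some $y$ and $1-y$, with $4y(1-y)=y_{t-1}$. By convexity of $F$,

$$
\mathbb E\big[y_t^r\,\big|\,k\bmod2^{t-1}\big]=4^{-r}\big(F(y)+F(1-y)\big)y_{t-1}^r\le4^{-\beta}y_{t-1}^r,
$$

where $4^{-\beta}:=4^{-r}\big(1+\binom{2r-1}{r}\big)$. This quantity decreases with $r$ and equals $11/64$ at $r=3$. Hence $1<\beta<r$.

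For $i>j$, take $J=j+1$. If $s(k)=i$, then $y_{i+1}\ge1/2$. The $\phi_\rho$ have disjoint frequency supports, so Markov's inequality gives

$$
\|E_i\Pi_{\le j}\|^2=\max_\rho\Pr[s(k)=i]\le2^r4^{-\beta(i-j)}.
$$

For $j>i$, take $J=j$. The frequencies in $[-2^i,2^i)$ are distinct modulo $2^j$. Maximizing over these frequencies,

$$
\|\Pi_jE_{\le i}\|^2\le\max_k\Big(1-\prod_{t=j+1}^n|h(2\pi k/2^t)|^2\Big)\le F(1)\sum_{t>j}(\pi2^{i-t})^{2r}=O(4^{-r(j-i)}).
$$

In $d$ dimensions, a basis vector of the higher level has at least one factor at that level. Every factor of a vector of the lower level is at or below the lower level. Summing over the axes multiplies the squared bounds by at most $d$. This proves Eq. (C1).

### 2. Changing the preconditioner

Keep $Q$ and $T$ for the Shannon basis, and write $Q_W$ and $T_W$ for the chosen one. Put $R=Q^{-1}Q_W$ and $Z_\ell=\sum_jE_{j+\ell}\Pi_j$. Then

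$$
T_W=R^\dagger TR,\qquad R=\sum_\ell2^\ell Z_\ell,\qquad R^{-1}=\sum_\ell2^{-\ell}Z_\ell^\dagger .
$$

The summands of $Z_\ell$ have mutually orthogonal domains and ranges, so $\|Z_\ell\|=O(2^{-\beta|\ell|})$. In both series, the norms of the terms therefore sum to at most a constant $C$. In particular $\|T_W^{-1}\|\le C^2/c$.

The wavelet transform costs $O(n^2)$ gates per axis [19], so $Z_\ell$ can be encoded with $O(dn^2)$ gates. To do so, write the wavelet level plus $\ell$ into an ancilla register, subtract the Shannon level, and project the register onto zero.

Truncating the series for $R$ at $|\ell|=O(\log(1/\delta))$ gives a matrix $R'$ with $\|R-R'\|\le\delta$ and $\|R'\|\le C$. A linear combination of the circuits for $Z_\ell$ [20] encodes $R'/\Gamma$ with $\Gamma=\mathrm{poly}(1/\delta)$. We may enlarge $\Gamma$ so that $\Gamma>2C$.

We now use uniform singular-value amplification [2, Theorem 30]. If a circuit encodes $X$ with $\|X\|\le1/(2g)$ and $g>1$, then $O(g\log(g/\delta))$ uses of it, interleaved with phase rotations about its zero-ancilla subspace, encode a matrix within $\delta$ of $gX$. Taking $g=\Gamma/(2C)$ encodes $\widetilde R/(2C)$ with $\|\widetilde R-R\|=O(\delta)$. This costs $O(dn^2\,\mathrm{poly}(1/\delta))$ gates and no queries.

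One use of $U_K$ therefore encodes $\widetilde R^\dagger T\widetilde R/(4C^2\gamma^2)$, and $\widetilde R^\dagger T\widetilde R$ is within $O(\delta)$ of $T_W$. Choose $\delta$ to be a sufficiently small constant multiple of $\varepsilon$. As in Eq. (7), the replacement moves the solution state by at most $\varepsilon/2$.

The operators $V_\pm$ are phases determined by the wavelet level, so they still cost $O(dn^2)$ gates. The inversion and repetition in the proof of Theorem 1 now apply with a larger constant $\kappa$. Finally, freezing the coefficients to accuracy $\delta$ changes $T_W$ by $O(\delta)$, so the proof of Corollary 1 applies too. ∎
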